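\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{fullpage}

\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\scE{{\mathcal E}}
\def\Ent{\operatorname{Ent}}
\def\Var{\operatorname{Var}}
\def\NS{\operatorname{NS}}
\def\Pa{\operatorname{Pa}}
\def\sq{\operatorname{sq}}
\def\Enc{\operatorname{Enc}}
\def\zo{\{0,1\}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{Trapdoors for MCMC Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kanade and Mossel proposed that, for learning under a Markov random field, the top eigenvectors of the Gibbs sampler should take the place of the low-degree Fourier characters. Their algorithm needs a rapidly mixing sampler, gaps in its spectrum, and a starting set of functions correlated with the top eigenvectors. Recent work removes the last two requirements when the sampler is fast under every pinning of the variables.

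We show that fast mixing of the field itself is not enough, for any efficient algorithm. We construct bounded-degree binary fields whose Gibbs sampler satisfies a dimension-free log-Sobolev inequality, mixes in $O(n\log n)$ steps and has the required gaps. Each comes with a boolean function that is as noise stable as majority and is concentrated on a constant number of top eigenvectors. Under the Learning with Errors assumption, no polynomial-time algorithm that is given the field can agnostically learn this function, even weakly. Nor can it find any bounded function with non-negligible correlation with the second eigenvector.

These fields have hard constraints. The same hardness holds for Ising models of bounded degree with couplings $O(\log n)$, relaxation time $O(n)$ and mixing time $O(n\log n)$.
\end{abstract}

\section{Introduction}

Under the uniform distribution, a function that rarely changes along a short random walk is easy to learn. It is natural to hope for the same under any distribution whose local random walk mixes as well as the walk on the cube. We show that, under a standard cryptographic assumption, this fails. The slowest modes of an optimally mixing Gibbs sampler can act as the secret key of a cryptosystem whose public key is the graphical model.

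\subsection{Learning with Eigenvectors}

The low-degree algorithm \cite{LMN}, with its extensions to noise-stable functions \cite{KOS} and to agnostic learning \cite{KKMS}, uses two facts. Stable functions are concentrated on the top eigenvectors of the walk on the cube, and these eigenvectors are known explicitly.

Kanade and Mossel \cite{KM} observed that the first fact holds for the Gibbs sampler of any Markov random field (MRF). To replace the second, they simulate power iteration by running the sampler. This works if the spectrum is \emph{discrete} and the learner is handed a \emph{useful basis}, that is, bounded functions that are well correlated with the top eigenvectors. They left open which chains have a succinct useful basis. A learner must also be able to find one. \medskip

\noindent{\bf Question 1:} {\em Given a rapidly mixing MRF with a discrete spectrum, can its top eigenvectors be accessed efficiently?}

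\subsection{Optimal Mixing}

Chandrasekaran, Gaitonde, Moitra and Vasilyan \cite{CGMV} give a positive answer under a stronger hypothesis. If every \emph{pinning} (conditional distribution) of the field has relaxation time $O(n)$, then stable functions are close to low-degree polynomials, and so they can be learned by regression. This hypothesis concerns exponentially many chains.

For the one chain that is actually run, the benchmark is a dimension-free log-Sobolev inequality. It gives the same orders of relaxation time and mixing time as on the cube, and it gives hypercontractivity. On bounded-degree fields with bounded marginals it yields the KKL and Talagrand inequalities, with no assumption on the mixing of pinnings \cite{KLMM}. \medskip

\noindent{\bf Question 2:} {\em If the Gibbs sampler of a bounded-degree MRF mixes optimally, can noise-stable functions be learned in polynomial time by some algorithm?}

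\subsection{Our Contributions}

We answer both questions in the negative, assuming that Learning with Errors (LWE) is hard for a polynomial modulus. \medskip

\noindent{\bf Hidden Eigenvectors}: Theorem~\ref{thm:main} constructs bounded-degree CNF formulas whose uniform distribution on solutions satisfies a dimension-free log-Sobolev inequality. Every hypothesis of the learning theorem of \cite{KM} holds for these fields, including the existence of a succinct useful basis. But the basis is a trapdoor. An efficient algorithm without it finds only negligible correlation with the top non-constant eigenvectors. \medskip

\noindent{\bf Hardness of Learning}: The same theorem gives a function whose noise sensitivity after $t$ steps is at most $\sqrt{t/n}$, and which no efficient learner can predict once a vanishing fraction of the labels is corrupted. So the pinning hypothesis in \cite{CGMV} cannot be replaced by optimal mixing, whatever algorithm is used. \medskip

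\noindent{\bf Ising Models}: Theorem~\ref{thm:ising} transfers these results to pairwise fields with full support and bounded degree. The couplings have size $O(\log n)$. We do not settle the case of bounded couplings. \medskip

\noindent{\bf Techniques}: We use LWE samples as the generators of a random walk on $\Z_q^{m+1}$. Every generator moves one secret character by a tiny angle, so that character is slow. The difficulty is to run this walk by single-bit updates on a bounded-degree graph while losing only a \emph{constant} factor in speed. Even one addition modulo $q$ is an obstacle, since a long chain of carries is a bottleneck for the log-Sobolev inequality. We store each number redundantly on a tree, in which a carry may pass to any of many children. The cost of carrying then satisfies a contracting recursion (Lemma~\ref{lem:carry}). This gives a log-Sobolev inequality on the fibers of an arbitrary linear map modulo $q$, with a constant that depends neither on $q$ nor on the size or depth of the circuit computing the map.

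\subsection{Related Work}

The closest works are \cite{KM} and \cite{CGMV}. Further positive results, based on local samplers, appear in \cite{FYYZ}.

Deriving hardness of learning from public-key encryption is due to Kearns and Valiant \cite{KV}, and Klivans and Sherstov \cite{KS} did so with lattice schemes. Our labeled examples are encodings of Regev ciphertexts \cite{Regev}. Song, Zadik and Bruna \cite{SZB} prove lattice-based hardness for periodic functions of a Gaussian input. There the frequency grows with the dimension, so the target is noise sensitive. What is new here is a distribution under which decryption is stable for a local chain that mixes optimally.

Bhatnagar, Bogdanov and Mossel \cite{BBM} prove that convergence is hard to diagnose for polynomially mixing chains given by circuits. Corollary~\ref{cor:basis} contains a statement of this kind for optimally mixing Gibbs samplers. Local dynamics that conserve a group element are used in \cite{BGKL} to obtain very slow relaxation. Our proofs use the character estimate for random Cayley graphs \cite{AR}, the martingale method for log-Sobolev inequalities \cite{LY}, and comparison of Dirichlet forms by paths \cite{DSC93}.

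\section{Preliminaries}

The letters $C,c$ denote positive absolute constants, which may change from line to line. ``Bounded'' means bounded by an absolute constant, except for functions, where it means taking values in $[-1,1]$.

Let $\pi$ be a distribution on $\zo^n$. Inner products and norms are those of $L^2(\pi)$. A flip of one variable is \emph{legal} if both endpoints are in the support of $\pi$. As in \cite{KM}, the Gibbs sampler $P$ picks a uniformly random variable and, with probability $1/2$, resamples it given the others. Its eigenvalues are $1=\lambda_1\ge\lambda_2\ge\cdots\ge0$, with orthonormal eigenvectors $\nu_1=1,\nu_2,\ldots$. We put $\kappa_\ell=2n(1-\lambda_\ell)$. These are the eigenvalues of the Dirichlet form
\[
\scE(h)=2n\langle h,(I-P)h\rangle=\sum_{\{x,x'\}}\frac{\pi(x)\pi(x')}{\pi(x)+\pi(x')}\,\big(h(x)-h(x')\big)^2,
\]
where the sum is over legal flips. The relaxation time is $2n/\kappa_2$.

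A CNF formula has \emph{bounded degree} if its clause widths and the number of occurrences of each variable are bounded. The uniform distribution on its solutions is then an MRF on a graph of bounded degree.

\subsection{Log-Sobolev Inequalities}

Let $\Ent(h^2)=\E[h^2\ln h^2]-\E[h^2]\ln\E[h^2]$. We say that $\pi$ satisfies LSI$(A)$ if $\Ent(h^2)\le A\,\scE(h)$ for all $h$. This implies $\kappa_2\ge2/A$. It also implies that, from any start, the sampler is within $\eta$ of $\pi$ in total variation after $O(An(\log\log(1/\pi_{\min})+\log(1/\eta)))$ steps \cite{DSC96}.

We use the chain rule for entropy and its subadditivity under product measures. We also use Rothaus's inequality \cite{Rothaus}, which states that $\Ent(h^2)\le\Ent(g^2)+2\|g\|^2$ for $g=h-\E h$. Since $\Ent(g^2)\le\|g\|^2\ln(\|g\|_\infty^2/\|g\|^2)$, it gives
\begin{equation}\label{eq:rothaus}
\Ent(h^2)\le 2\|h-\E h\|_\infty^2,\qquad
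\Ent(h^2)\le\big(2+\ln(1/\pi_{\min})\big)\Var(h).
\end{equation}
For a fair bit the first bound reads $\Ent(h^2)\le2\Var(h)$.

Finally, let $T:S\to S'$ be a bijection of finite sets, and write $\E_S$ for the uniform average over $S$. By Jensen's inequality and the triangle inequality,
\begin{equation}\label{eq:triangle}
\big(\E_{S'}h-\E_Sh\big)^2\quad\text{and}\quad
\Big(\sqrt{\E_{S'}h^2}-\sqrt{\E_Sh^2}\Big)^2
\quad\text{are at most}\quad \E_S(h\circ T-h)^2 .
\end{equation}

\subsection{Learning with Errors}

Let $m$ be the security parameter. A quantity is \emph{negligible} if it is $m^{-\omega(1)}$, and ``with high probability'' means except with negligible probability. \emph{Efficient} means randomized and polynomial in $m$.

Let $q$ be the least power of two with $q\ge m^4$, and let $G=\Z_q^{m+1}$. We consider two distributions of $g_1,\ldots,g_J\in G$. In the \emph{null} case they are independent and uniform. In the \emph{planted} case,
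\[ g_j=(a_j,\ \langle a_j,s\rangle+e_j), \]
where $s,a_1,\ldots,a_J\in\Z_q^m$ are uniform, each $e_j$ is an $N(0,m^2)$ variable rounded to the nearest integer, and all of these are independent. \medskip

\noindent{\bf LWE Assumption}: For every $J=\mathrm{poly}(m)$, every efficient algorithm has negligible advantage in distinguishing the two cases. \medskip

The assumption holds unless quantum polynomial-time algorithms can approximate the length of the shortest vector of every lattice within a polynomial factor \cite{Regev,PRS}.

\section{Learning Model}

We use the i.i.d.\ model of \cite{KM}. The learner receives independent examples $(x,L(x))$, where $x\sim\pi$ and $L$ is a possibly randomized labeling function with values in $\{-1,1\}$. An agnostic learner for a class must predict the label of a fresh example with error at most $\epsilon$ more than that of the best function in the class. We give the learner a complete description of the field, so it can in particular simulate the Gibbs sampler from any state.

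The noise sensitivity of a boolean function $f$ is
\[ \NS_t(f)=\Pr_{x\sim\pi,\ x'\sim P^t(x,\cdot)}[f(x)\ne f(x')]=\tfrac12\langle f,(I-P^t)f\rangle . \]

\begin{definition}[\cite{KM}]
The chain $P$ has an \emph{$(N,k,\gamma,c_*)$-discrete spectrum}, where $\gamma<1$, if there are indices $0=i_0<i_1<\cdots<i_k$ such that $i_j-i_{j-1}\le N$ and $\lambda_{i_j+1}\le\gamma\lambda_{i_j}$ for $1\le j\le k$, and $\lambda_{i_k}\ge\gamma^{c_*}$.

A family of bounded functions is an \emph{$\alpha$-useful basis} if, for each $j$, it has $i_j-i_{j-1}$ members whose matrix of inner products with $\nu_{i_{j-1}+1},\ldots,\nu_{i_j}$ has least singular value at least $1/\alpha$.
\end{definition}

Suppose that $N,k,c_*,\epsilon$ are constants and that $\alpha$ and $1/(1-\gamma)$ are polynomial in $n$. Given a useful basis of polynomial size, the algorithm of \cite{KM} agnostically learns, in polynomial time, the class of functions with $\sum_{\ell>i_k}\langle f,\nu_\ell\rangle^2\le\epsilon^2/4$.

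\section{Hiding the Top Eigenvectors}\label{sec:main}

\begin{theorem}\label{thm:main}
Fix $\epsilon>0$ and an integer $k\ge1$. There are constants $A,N,c_*$ and an efficient algorithm that, given $1^m$, outputs a bounded-degree CNF formula $\Phi$ on $n\ge m$ variables and a circuit $f:\zo^n\to\{-1,1\}$. Let $\pi$ be uniform on the solutions of $\Phi$. With high probability:
\begin{enumerate}
\item[(i)] $\pi$ satisfies LSI$(A)$. In particular, the Gibbs sampler has relaxation time $O(n)$ and mixing time $O(n\log n)$.
\item[(ii)] $P$ has an $(N,k,\gamma,c_*)$-discrete spectrum with $\gamma=1-\Theta(1/n)$ and $2\le i_1\le i_k\le N$.
\item[(iii)] $\NS_t(f)\le\sqrt{t/n}$ for all $t$, and $\sum_{\ell>i_1}\langle f,\nu_\ell\rangle^2\le\epsilon^2/4$.
\end{enumerate}
Under the LWE assumption the following also hold, where expectations and probabilities include the choice of $\Phi$.
\begin{enumerate}
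\item[(iv)] If an efficient algorithm is given $\Phi$ and outputs a circuit $\psi:\zo^n\to[-1,1]$, then the expectation of $\sum_{\ell=2}^N\langle\psi,\nu_\ell\rangle^2$ is negligible.
\item[(v)] There is a labeling function $L$, which with high probability satisfies $\Pr_{x\sim\pi}[L(x)\ne f(x)]\le5/m$, with the following property. Every efficient learner that is given $\Phi$ and examples $(x,L(x))$ predicts the label of a fresh example with probability at most $1/2$ plus a negligible amount.
\end{enumerate}
\end{theorem}

By (v), no efficient algorithm agnostically learns the functions satisfying (iii) on all fields satisfying (i) and (ii). The theorem and its proof have two further consequences.

\begin{corollary}\label{cor:basis}
Assume LWE.
\begin{enumerate}
\item[(a)] No efficient algorithm, given $\Phi$, outputs circuits that form a $\mathrm{poly}(n)$-useful basis with non-negligible probability.
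\item[(b)] For every constant $M$ there is a constant $A$ such that no polynomial-time algorithm approximates the relaxation time within a factor $M$ on all bounded-degree formulas satisfying LSI$(A)$.
\end{enumerate}
\end{corollary}

The construction has three steps, which we describe next. The proofs are in Appendix~\ref{app}. Throughout, $\delta\in(0,1]$ is a constant to be chosen at the end, $m$ is large in terms of $\delta$, and
\[ J=\lceil\delta q^2/m^2\rceil . \]
The formula is computed from $g_1,\ldots,g_J$ alone, so it is defined in both the null and the planted case.

\subsection{A Random Walk with a Hidden Slow Mode}

For a function $F$ on $G$, with the uniform measure, let
\[ D_G(F)=\sum_{j=1}^J\|F(\cdot+g_j)-F\|^2 . \]
In the planted case define the \emph{phase} $\theta:G\to\Z_q$ by $\theta(a,b)=b-\langle a,s\rangle$, so that $\theta(g_j)=e_j$. Let $\zeta=\exp(2\pi\sqrt{-1}/q)$. The characters of $G$ are $\zeta^{\langle u,a\rangle+r\theta(a,b)}$, for $u\in\Z_q^m$ and $-q/2<r\le q/2$. They diagonalize $D_G$, with eigenvalues
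\[ \Lambda(u,r)=\sum_{j=1}^J\big|1-\zeta^{\langle u,a_j\rangle+re_j}\big|^2 . \]
With our choice of $J$, the phase diffuses around the circle at a constant rate, and all other modes are much faster.

\begin{lemma}\label{lem:cayley}
In the planted case, with high probability,
\[ \Lambda(u,r)\ge J\quad(u\ne0),\qquad c\min\{\delta r^2,J\}\le\Lambda(0,r)\le C\delta r^2, \]
and $\Ent(F^2)\le(C/\delta)D_G(F)$ for all $F$. In the null case, with high probability, $\Ent(F^2)\le D_G(F)$ for all $F$.
\end{lemma}

\subsection{Arithmetic by Local Moves}

\noindent{\bf Registers}: We first compute a list $w_1,\ldots,w_R\in G$, with $R=\mathrm{poly}(m)$, that has the following properties.
\begin{itemize}
\item The first $m+1$ entries are the standard basis of $G$.
\item Each later index has one parent or two distinct parents among the earlier indices, and its entry is the sum of their entries.
\item Each index is a parent at most twice.
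\item There are distinct indices $\rho_1,\ldots,\rho_J>m+1$ with $w_{\rho_j}=g_j$.
\end{itemize}
To get such a list, compute the $g_j$ by doubling and adding, and use chains of copies to limit the fan-out. \medskip

\noindent{\bf Sites}: A \emph{site} is a pair $u=(\rho,v)$, where $\rho\le R$ and $v$ is a word over $\{0,\ldots,1999\}$ of length less than $\log_2q$. Its \emph{level} is $|v|$ and its \emph{weight} is $w_u=2^{|v|}w_\rho$. Unless $u$ is on the last level, it has children $ui=(\rho,vi)$, each of weight $2w_u$. On the last level $2w_u=0$. There are $\mathrm{poly}(m)$ sites. Let $\Omega$ be the set of assignments $d$ of one bit to each site, with the uniform measure, and put
\[ Y(d)=\sum_u d_uw_u\in G . \]

The \emph{spine} consists of the sites $(\rho,v)$ with $\rho\le m+1$ and $v$ a possibly empty word of zeros. For any values of the other bits, the spine bits are the binary digits of $Y$ minus the contribution of those other bits. Hence $Y$ and the non-spine bits are independent and uniform, and together they determine $d$ efficiently.

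Every non-spine site $u=(\rho,v)$ has a set $\Pa(u)$ of one or two \emph{partners} on its own level. If $\rho>m+1$, these are the sites $(\rho',v)$ with $\rho'$ a parent of $\rho$. If $\rho\le m+1$, the only partner is $(\rho,v^-)$, where $v^-$ immediately precedes $v$ in the lexicographic order on words of length $|v|$. In both cases
\[ w_u=\sum_{u'\in\Pa(u)}w_{u'} . \]
Partners precede $u$ in the lexicographic order on $(\rho,v)$, and each site is a partner of at most three sites. Write $A_u=\{u\}\cup\Pa(u)$. \medskip

\noindent{\bf Moves}: A \emph{move} $\sigma$ is given by a block $B_\sigma$ of at most five sites and two distinct patterns $p,p'\in\zo^{B_\sigma}$. It is the involution of $\Omega$ that exchanges $p$ and $p'$ on $B_\sigma$ and changes nothing else. We use the following moves.
\begin{enumerate}
\item Let $u$ be a non-spine site that is not on the last level, and let $1\le i\le1999$. On the block $A_u\cup\{u'i:u'\in\Pa(u)\}$, take all moves of this form: $d_u$ goes from $0$ to $1$, and for each partner $u'$ the two-bit number $d_{u'}+2d_{u'i}$ goes from $1$ to $0$ or from $2$ to $1$.
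\item Let $u$ be a non-spine site on the last level. On the block $A_u$, take all moves that exchange a pattern with its complement.
\item For each $j$, take the move that flips the bit at the site $(\rho_j,\emptyset)$.
\end{enumerate}
Moves of the first two kinds preserve $Y$. A move of the third kind changes $Y$ by $\pm g_j$. Every site lies in the blocks of a bounded number of moves. Let
\[ D(h)=\sum_\sigma\|h\circ\sigma-h\|^2 . \]

A move of the first kind complements $A_u$ only if the carry bits $d_{u'i}$ have suitable values. The next lemma, which is the core of the construction, shows that arranging these values costs only a constant factor in total. Call a permutation of $\Omega$ a \emph{$u$-flip} if it preserves $Y$, fixes all bits of smaller level than $u$, and on the level of $u$ flips exactly the bits in $A_u$.

\begin{lemma}\label{lem:carry}
For every $h:\Omega\to\mathbb{R}$ there are $u$-flips $T_u$, one for each non-spine site, such that $\sum_u\|h\circ T_u-h\|^2\le320\,D(h)$.
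\end{lemma}

The $u$-flips act on the non-spine bits in a triangular way. This is enough for the martingale method, however deep the circuit is.

\begin{lemma}\label{lem:cube}
For every $h:\Omega\to\mathbb{R}$, both $\E\Ent(h^2\mid Y)$ and $\E\Var(h\mid Y)$ are at most $C\,D(h)$. Moreover, $D_G(F)\le C\,D(h)$ for $F(y)=\E[h\mid Y=y]$ and for $F(y)=\E[h^2\mid Y=y]^{1/2}$.
\end{lemma}

\subsection{From Local Moves to Gibbs Sampling}\label{sec:cnf}

The formula $\Phi$ has three variables for each site, called its \emph{copies}. For each move $\sigma$ it has a \emph{lock} bit $z_\sigma$ and four \emph{spare} bits, read as an integer $\xi_\sigma\in\{0,\ldots,15\}$. Two distinct moves \emph{overlap} if their blocks meet. A move is \emph{open} if its lock is $1$ and the locks of all overlapping moves are $0$. Otherwise it is \emph{closed}. Open moves have disjoint blocks.

For a pattern $a$ on a block, let $[a]=(a,a,a)$ be the corresponding assignment to the copies. If $\sigma$ has patterns $p,p'$, fix a shortest path of single flips
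\[ p_0=[p],\ p_1,\ \ldots,\ p_l=[p'] \]
that changes the first copy from $p$ to $p'$, then the second, then the third. Here $3\le l\le15$. The \emph{content} of $\sigma$ is the pair formed by the copies on $B_\sigma$ and $\xi_\sigma$. The set
\[ Z_\sigma=\{(p_i,0):0<i<l\}\ \cup\ \{([p],\xi):0\le\xi\le16-l\} \]
has exactly $16$ elements and is connected under single flips. A content is \emph{admissible} if it lies in $Z_\sigma$ or has the form $([a],\xi)$ with $a\ne p$.

We impose two kinds of constraints.
\begin{itemize}
\item For each site: if it lies in the block of no open move, then its three copies agree.
\item For each move: if it is open, then its content is admissible.
\end{itemize}
For each constraint, $\Phi$ has one clause for every violating assignment of the variables of that constraint. So $\Phi$ has bounded degree.

Given $d\in\Omega$ and arbitrary $z,\xi$, define a solution $\Enc(d,z,\xi)$ as follows. Use the locks $z$, the spare bits $\xi$ and the copies $[d]$. Then, for every open $\sigma$ such that $d$ has the pattern $p$ on $B_\sigma$, replace the content of $\sigma$ by element number $\xi_\sigma$ in a fixed list of $Z_\sigma$.

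The map $\Enc$ is a bijection onto the solutions, and it is efficiently computable in both directions. Under $\pi$, the bits of $(d,z,\xi)$ are therefore independent and uniform. We regard $d$, $Y$ and $\theta=\theta(Y)$ as functions of a solution $x$, and we let moves act on $(d,z,\xi)$ through $d$.

\begin{lemma}\label{lem:gibbs}
(a) A legal flip either leaves $d$ unchanged, or flips a copy in some block $B_\sigma$ and changes $d$ to $\sigma(d)$.

(b) For every function $h$ on the solutions, viewed as a function of $(d,z,\xi)$,
\[ D(h)+\sum_i\|h\circ\mathrm{flip}_i-h\|^2\le C\,\scE(h), \]
where $i$ ranges over the bits of $(z,\xi)$.
\end{lemma}

\subsection{The Spectrum and the Target Function}

Let $\sq:\Z_q\to\{-1,1\}$ be the square wave, equal to $1$ exactly on $\{0,\ldots,q/2-1\}$. In the planted case the target function is
\[ f(x)=\sq(\theta(x)). \]
The preceding lemmas show that, up to constant factors, the top of the spectrum of $P$ is that of Brownian motion on a circle.

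\begin{proposition}\label{prop:spec}
In the planted case, with high probability:
\begin{enumerate}
\item[(a)] $\pi$ satisfies LSI$(C/\delta)$;
\item[(b)] $c\min\{1,\delta\ell^2\}\le\kappa_\ell\le C\delta\ell^2$ for $2\le\ell\le m$;
\item[(c)] for each integer $1\le K\le n$ there is $f_K$ with $\|f-f_K\|^2\le C/K$ and $\scE(f_K)\le C\delta K$.
\end{enumerate}
In the null case, with high probability, $\pi$ satisfies LSI$(C)$. In particular $\kappa_2\ge c_0$ for an absolute constant $c_0\in(0,1]$.
\end{proposition}

For small $\delta$, the planted chain thus has eigenvectors that decay more slowly than anything in the null chain. A function correlated with one of them would reveal this in its autocorrelation after $O(n\log n)$ steps. This is the reason for part (iv) of Theorem~\ref{thm:main}. Part (v) follows from the security of Regev's encryption scheme.

\subsection{Discussion}

\noindent{\bf The Trapdoor}: The fields in Theorem~\ref{thm:main} do have an $O(1)$-useful basis. It consists of trigonometric polynomials in $\theta$ of constant degree (Remark~\ref{rem:trapdoor}), and with it the algorithm of \cite{KM} succeeds. Some complexity assumption is necessary, since $f$ belongs to an explicit family of $q^m$ circuits and could be learned by empirical risk minimization if $\mathsf{P}=\mathsf{NP}$. \medskip

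\noindent{\bf Label Noise}: Draw $L(x)$ once, independently for each solution $x$. With high probability this gives a boolean function $\tilde f$ within distance $6/m$ of $f$, so $\NS_t(\tilde f)\le\sqrt{t/n}+12/m$. Polynomially many examples are distinct with high probability. Hence $\tilde f$ is hard to learn from noiseless examples, although it need not have a small circuit. \medskip

\noindent{\bf What Remains Open}: Our fields are far from satisfying the hypothesis of \cite{CGMV}, since pinning all locks to $0$ freezes $d$. We do not know the answer to Question 2 for bounded-degree fields whose single-site conditional probabilities are all bounded below by a constant. Our reduction also does not cover the second model of \cite{KM}, in which the learner sees a labeled trajectory, or specific classes such as halfspaces.

\section{Ising Models}

We now remove the hard constraints. An Ising model is a distribution on $\zo^n$, or equivalently on $\{-1,1\}^n$, whose log-density is a quadratic polynomial. The external field may vary from site to site.

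\begin{theorem}\label{thm:ising}
Theorem~\ref{thm:main} holds with $\Phi$ replaced by an Ising model on a graph of bounded degree, with couplings and fields of size $O(\log n)$, and with (i) replaced by the statement that the Gibbs sampler has relaxation time $O(n)$ and mixing time $O(n\log n)$.
\end{theorem}

\begin{proof}
{\bf The model.} Start from the formula $\Phi$ of Section~\ref{sec:cnf}. For a clause of width $l$, let $\tau$ be its number of true literals, which is an affine function of $x$. Give the clause \emph{slack} bits $\eta_1,\ldots,\eta_l$, put $S=\tau-\sum_i\eta_i$, and define its penalty to be
\[ \tfrac12(S-1)(S-2)+l\sum_{i<j}(1-\eta_i)\eta_j . \]
Say that the slack has \emph{height} $j$ if $\eta=1^j0^{l-j}$. If $\tau\ge1$, the minimum penalty is $0$, and it is attained exactly at the nonnegative heights in $\{\tau-1,\tau-2\}$. If $\tau=0$, the minimum is $1$, and it is attained at height $0$. We need two facts.
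\begin{enumerate}
\item[(S1)] Slack that is not optimal can be improved by one flip. If $\eta$ has a height, move it toward the optimal ones. Otherwise clear the last $1$. This lowers the second term by at least $l$ and raises the first by at most $l-1$.
\item[(S2)] If a flip in $x$ changes $\tau$ to $\tau'$, then the height $\max\{\min(\tau,\tau')-1,0\}$ is optimal both before and after the flip.
\end{enumerate}
Let $b_0=2$ and $b_j=2^{j+1}-b_{j-1}$. By induction $0<b_j\le2^{j+1}$. Give the clause the weight $2^{-\tau}b_0\prod_i(b_i/b_{i-1})^{\eta_i}$, which equals $2^{-\tau}b_j$ at height $j$. For every $\tau\ge1$, the weights of the optimal heights sum to $1$.

Let $Q$ be the sum of the penalties, $W$ the product of the weights, and $n$ the new number of variables. Define
\[ \pi_\beta(x,\eta)\ \propto\ W(x,\eta)\,e^{-\beta Q(x,\eta)},\qquad\beta=20\ln n . \]
This is an Ising model of the required kind. Note that $Q$ is a nonnegative integer. \medskip

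\noindent{\bf Ground states.} Let $\pi_\infty$ be $\pi_\beta$ conditioned on $Q=0$. Under $\pi_\infty$, the assignment $x$ is a uniform solution of $\Phi$. Given $x$, the clauses choose their heights independently, each from at most two values and with probabilities at least $c$. Represent these choices by independent seeds, one for each clause and each possible value of $\tau$. Then $\pi_\infty$ is the image of a product measure on $(d,z,\xi)$ and the seeds.

Changing a seed causes at most one legal flip. By (S2), every legal flip for $\Phi$ can be made within $\{Q=0\}$ after adjusting the slack of the clauses that contain the variable. So the paths in the proof of Lemma~\ref{lem:gibbs} lift to $\{Q=0\}$ and still involve only boundedly many nearby variables. By Lemma~\ref{lem:compare}, Lemma~\ref{lem:gibbs} holds for $\pi_\infty$ with the seeds counted among the bits of $(z,\xi)$. The proof of Proposition~\ref{prop:spec} uses only that these bits are independent of each other and of $d$, with probabilities at least $c$. Hence that proposition holds for $\pi_\infty$. \medskip

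\noindent{\bf Repairs.} Any violated constraint of $\Phi$ can be satisfied by boundedly many flips that change the truth value of no other constraint. For a site, flip its minority copy. For an open move, flip bits of its content until it first becomes admissible. The number of violated clauses equals the number of violated constraints, so it stays constant along the way and drops at the last flip.

It follows that, within bounded distance of any clause with positive penalty, there is a bounded sequence of flips that lowers $Q$ and never raises it. Indeed, if some nearby slack is not optimal, use (S1). Otherwise the clause is violated, and we follow the repair just described, using (S2) before each flip.

Let $P_\infty$ be the limit of the Gibbs sampler on $\zo^n$ as $\beta\to\infty$. It never raises $Q$, and it makes any flip that does not raise $Q$ with probability at least $c/n$. In any state we can choose at least $cQ$ repair sequences with disjoint neighborhoods, where a neighborhood includes the flipped variables and their neighbors. For each of them, with probability at least $c$, the updates in its neighborhood during the next $n$ steps are exactly the prescribed flips. Writing $Q_t$ for the penalty at time $t$, we get, from every start,
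\begin{equation}\label{eq:drift}
\E Q_n\le(1-c)Q_0,\qquad\text{and so}\qquad\Pr[Q_{tn}>0]\le Cn(1-c)^t .
\end{equation}

\noindent{\bf Mixing.} On $\{Q=0\}$, the chain $P_\infty$ is the Gibbs sampler of $\pi_\infty$. By \eqref{eq:drift} and the log-Sobolev inequality, $P_\infty$ is within $n^{-3}$ of $\pi_\infty$ after $T=O(n\log n)$ steps from any start. A step of the sampler for $\pi_\beta$ can be coupled to agree with a step of $P_\infty$ except with probability $Ce^{-\beta}$. So after $T$ steps that sampler is within $n^{-2}/2$ of $\pi_\infty$, from any start. By stationarity, $\pi_\beta$ is itself within $n^{-2}/2$ of $\pi_\infty$. Hence the sampler is within $n^{-2}$ of $\pi_\beta$ after $T$ steps, and within negligible distance after $n^2$ steps. This holds in both the null and the planted case. \medskip

\noindent{\bf Spectrum.} For adjacent states $v,v'$ let $r(v,v')=\pi_\beta(v')/(\pi_\beta(v)+\pi_\beta(v'))$. The operator $2n(I-P)$ is similar to the symmetric matrix with diagonal entries $\sum_{v'}r(v,v')$ and off-diagonal entries $-\sqrt{r(v,v')r(v',v)}$. By summing along rows, this matrix is within $Cne^{-\beta/2}=Cn^{-9}$ in operator norm of its limit as $\beta\to\infty$.

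The limit is block diagonal over the level sets of $Q$. The block $Q=0$ has the eigenvalues $\kappa_\ell$ of $\pi_\infty$. Any other block is similar to $2n(I-P')$, where $P'$ is the restriction of $P_\infty$ to that level set. By \eqref{eq:drift}, $P'$ has spectral radius at most $(1-c)^{1/n}$, so all eigenvalues of the block are at least $c$. By Weyl's inequality, Proposition~\ref{prop:spec}(b) and the null bound $\kappa_2\ge c_0$ hold for $\pi_\beta$, with new absolute constants.

For Proposition~\ref{prop:spec}(c), set $f=1$ and $f_K=0$ on $\{Q>0\}$. This adds at most $n^{-2}$ to $\|f-f_K\|^2$ and at most $Cne^{-\beta}$ to $\scE(f_K)$. \medskip

\noindent{\bf Conclusion.} The proofs of (ii)--(iv) in Appendix~\ref{app:main} use only these spectral estimates and the ability to sample, so they apply to $\pi_\beta$. For (v), label a ground state $(x,\eta)$ by $L(x)$, and label any other state by a fair coin. To simulate an example, first sample from $\pi_\beta$ by running the chain. If $Q>0$, output this state with a random label. If $Q=0$, discard it, take a simulated example for $\Phi$, and sample its slack. This simulation has negligible error in the planted case. In the null case the label is again independent of the example, up to negligible error. The rate of label noise grows by at most $n^{-2}$ and remains below $5/m$.
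\end{proof}

\appendix

\section{Proofs from Section~\ref{sec:main}}\label{app}

\subsection{Proof of Lemma~\ref{lem:cayley}}

\begin{proof}
Consider the planted case. If $u\ne0$, then $\E\zeta^{\langle u,a_j\rangle}=0$. So $\Lambda(u,r)$ is a sum of $J$ independent variables in $[0,4]$, each with mean $2$. By Hoeffding's inequality it is less than $J$ with probability at most $e^{-J/8}$. Since $J\ge\delta m^6$, a union bound over the $q^{m+1}$ characters gives the first claim.

By standard concentration bounds, with high probability $\sum_je_j^2\le2Jm^2$, and each integer in $[1,m]$ occurs at least $cJ/m$ times among the $e_j$. The first event gives
\[ \Lambda(0,r)\le(2\pi r/q)^2\sum_je_j^2\le C\delta r^2 . \]
For the lower bound, put $x=|r|/q\in(0,1/2]$. If $mx\le1$, then $|1-\zeta^{re}|\ge4ex$ for $1\le e\le m/2$. If $mx>1$, then $|\sum_{e=1}^m\zeta^{re}|\le1/(2x)\le m/2$. In either case
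\[ \sum_{e=1}^m|1-\zeta^{re}|^2\ge cm\min\{m^2x^2,1\}. \]
The second event now gives $\Lambda(0,r)\ge c\min\{\delta r^2,J\}$.

For the entropy bound, let $\bar F=\E[F^2\mid\theta]^{1/2}$, so that
\[ \Ent(F^2)=\E\Ent(F^2\mid\theta)+\Ent(\bar F^2). \]
The quantity $\E\Var(F\mid\theta)$ is the Fourier mass of $F$ on the characters with $u\ne0$, and so it is at most $D_G(F)/J$. By \eqref{eq:rothaus}, the first term is at most $(2+m\ln q)D_G(F)/J\le D_G(F)$. For the second term, \eqref{eq:rothaus} and the Cauchy--Schwarz inequality give
\[
\Ent(\bar F^2)\le2\|\bar F-\E\bar F\|_\infty^2
\le2D_G(\bar F)\sum_{r\ne0}\frac1{\Lambda(0,r)}
\le C\Big(\frac1\delta+\frac qJ\Big)D_G(\bar F).
\]
Here $q\le J$. Translation by $g_j$ maps each fiber of $\theta$ bijectively onto a fiber, so $D_G(\bar F)\le D_G(F)$ by \eqref{eq:triangle}.

In the null case, the Hoeffding bound applies to every nontrivial character. Then \eqref{eq:rothaus} gives $\Ent(F^2)\le(2+\ln|G|)D_G(F)/J\le D_G(F)$.
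\end{proof}

\subsection{Proof of Lemma~\ref{lem:carry}}

\begin{proof}
We show by downward induction on the level that $u$-flips exist. We then let $T_u$ be a $u$-flip that minimizes $\Delta_u=\|h\circ T_u-h\|$.

Suppose that $u$ is on the last level. Complementing $A_u$ is a $u$-flip, and each pair of states that it exchanges is exchanged by one move of the second kind for $u$. So $\Delta_u^2$ is at most the part of $D(h)$ that comes from these moves.

Now let $u$ be on an earlier level, and fix $1\le i\le1999$. Let $H=H(u,i)=\{u'i:u'\in\Pa(u)\}$, and let $D_{u,i}$ be the part of $D(h)$ that comes from the moves of the first kind for $(u,i)$. Since $i\ne0$, the sites $v\in H$ are not on the spine, so $T_v$ is already defined. It flips $d_v$ and fixes any lexicographically later site of $H$. Hence any pattern on $H$ can be turned into any other by applying each $T_v$ at most once, the later site first. Which of them to apply depends only on the two patterns. These permutations preserve $Y$ and fix all bits up to and including the level of $u$.

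For every pattern $a$ on $A_u$, with complement $\bar a$, one of the moves for $(u,i)$ takes a pattern $(a,b')$ on $A_u\cup H$ to a pattern $(\bar a,b'')$. Split $\Omega$ into at most $32$ cells according to the pattern $(a,b)$ on $A_u\cup H$. On the cell $(a,b)$, define $T$ in three steps:
\begin{enumerate}
\item turn $b$ into $b'$ using the $T_v$;
\item apply the move;
\item turn $b''$ into $b$ using the $T_v$.
\end{enumerate}
On each cell, $T$ is a fixed composition of at most five permutations, and it maps the cell $(a,b)$ injectively into the cell $(\bar a,b)$. So $T$ is a permutation of $\Omega$, and it is a $u$-flip.

On each cell, write $h\circ T-h$ as a telescoping sum. Permutations preserve the uniform measure, so the cell contributes at most $5(D_{u,i}+2\sum_{v\in H}\Delta_v^2)$ to $\|h\circ T-h\|^2$. Therefore
\[ \Delta_u^2\le160\,D_{u,i}+320\sum_{v\in H(u,i)}\Delta_v^2\qquad(1\le i\le1999). \]
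Average this over $i$ and sum over $u$, including the last level. A site $v$ belongs to $H(u,i)$ for at most three pairs $(u,i)$. Indeed, $v=u'i$ determines $i$ and $u'$, and $u'$ is a partner of at most three sites. We obtain
\[ \sum_u\Delta_u^2\le160\,D(h)+\frac{960}{1999}\sum_v\Delta_v^2 . \]
Since $960/1999<1/2$, the lemma follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cube}}

\begin{proof}
Take the permutations $T_u$ from Lemma~\ref{lem:carry}. List the non-spine sites as $u_1,u_2,\ldots$ by increasing level, and within a level in \emph{decreasing} lexicographic order. Then $T_{u_i}$ flips $d_{u_i}$ and preserves $Y,d_{u_1},\ldots,d_{u_{i-1}}$.

Let $\mathcal{F}_i$ be generated by $Y,d_{u_1},\ldots,d_{u_i}$, and let $F_i=\E[h^2\mid\mathcal{F}_i]^{1/2}$. Each atom of $\mathcal{F}_{i-1}$ consists of two atoms of $\mathcal{F}_i$, which $T_{u_i}$ exchanges. The last $\mathcal{F}_i$ determines $d$. By the chain rule, the inequality for a fair bit, and \eqref{eq:triangle},
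\[
\E\Ent(h^2\mid Y)=\sum_i\E\Ent(F_i^2\mid\mathcal{F}_{i-1})
\le\frac12\sum_i\|F_i\circ T_{u_i}-F_i\|^2
\le\frac12\sum_i\|h\circ T_{u_i}-h\|^2\le160\,D(h).
\]
The same argument with $F_i=\E[h\mid\mathcal{F}_i]$ bounds the conditional variance.

Now fix $j$, let $u=(\rho_j,\emptyset)$, and let $\sigma$ be the move of the third kind that flips $d_u$. Define $S_j=\sigma$ on $\{d_u=0\}$ and $S_j=T_u\circ\sigma\circ T_u$ on $\{d_u=1\}$. This is a permutation that exchanges the two sets. In both cases $\sigma$ is applied when $d_u=0$, so $Y\circ S_j=Y+g_j$. For either choice of $F$, \eqref{eq:triangle} and telescoping give
\[ \|F(\cdot+g_j)-F\|^2\le\|h\circ S_j-h\|^2\le4\|h\circ\sigma-h\|^2+6\|h\circ T_u-h\|^2 . \]
Sum over $j$ and apply Lemma~\ref{lem:carry}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gibbs}}

We use the following simple form of comparison by paths.

\begin{lemma}\label{lem:compare}
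Suppose that legal flips change $\pi$ by a bounded factor. Let $(U_a)$ be sets of variables of bounded size, with each variable in a bounded number of them. For each $a$, let $(x_a,x_a')$ be a random pair such that $x_a\sim\pi$ and $x'_a$ can be reached from $x_a$ by legal flips of variables in $U_a$. Then $\sum_a\E(h(x_a)-h(x'_a))^2\le C\,\scE(h)$.
\end{lemma}

\begin{proof}
Legal flips in $U_a$ split the support into connected classes of bounded size, and $\pi$ varies by a bounded factor on each class. By Cauchy--Schwarz along a path, $(h(x_a)-h(x_a'))^2$ is at most $C$ times the sum of the squared increments of $h$ over the edges in the class of $x_a$. So its expectation is at most $C$ times the part of $\scE(h)$ that comes from $U_a$. Now sum over $a$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gibbs}]
(a) A flip of one lock cannot both open a move and close another. So in one of the two solutions, the sites of the affected moves lie in no open block. Their copies therefore agree, and $d$ does not change. The spare bits of a closed move do not affect $d$. A copy outside the open blocks cannot be flipped legally.

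It remains to consider a flip in the content of an open move $\sigma$. Two distinct assignments $[a],[a']$ differ in at least three bits, and all elements of $Z_\sigma$ encode $p$. So $d$ can change only in a flip between $(p_i,0)$, with $0<i<l$, and $([a],0)$, with $a\ne p$. In that case two of the three copies in $p_i$ equal $a$. By construction, at least two of the three lie in $\{p,p'\}$. Hence $a=p'$, and the flip applies $\sigma$ to $d$.

(b) We measure distances between moves in the overlap graph, which has bounded degree. Fix $\sigma$ and let $x=\Enc(d,z,\xi)$. Let $x'$ be the encoding obtained after applying $\sigma$ to $d$, or after flipping $z_\sigma$ or one bit of $\xi_\sigma$. Then $x$ and $x'$ differ only in the locks and contents of moves within distance $1$ of $\sigma$. Apply the following legal flips to each of $x$ and $x'$.

First consider all moves within distance $3$ of $\sigma$. Clear the spare bits of the closed ones. For each open one, with block $B$, bring its content to $([d_B],0)$ without changing $d$. This is possible because the admissible contents that encode a given pattern form a connected set.

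Now every move within distance $2$ of $\sigma$ has a content of the form $([a],0)$, which is allowed whether the move is open or closed. So the locks within distance $1$ can be flipped freely. Set $z_\sigma=1$, and set the locks of the overlapping moves to $0$.

The two resulting solutions are equal, unless $\sigma$ changed $d$. In that case they differ only in the content of the open move $\sigma$, which is $([p],0)$ in one and $([p'],0)$ in the other. The path $(p_i,0)$, $0\le i\le l$, joins them.

Thus $x$ and $x'$ are joined by legal flips of variables that belong to moves within distance $3$ of $\sigma$. Lemma~\ref{lem:compare} completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:spec}}

\begin{proof}
Assume the conclusions of Lemma~\ref{lem:cayley}. For $h$ on $\Omega$ and $F=\E[h^2\mid Y]^{1/2}$, Lemmas~\ref{lem:cayley} and~\ref{lem:cube} give
\[ \Ent(h^2)=\E\Ent(h^2\mid Y)+\Ent(F^2)\le(C/\delta)D(h). \]
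Tensorize this with the independent bits of $(z,\xi)$, using \eqref{eq:rothaus} for each of them, and apply Lemma~\ref{lem:gibbs}(b). This proves (a). The null case is the same, without the factor $1/\delta$.

For $0\le K\le m$, let $V_K$ be the space of real functions $\varphi(\theta)$ whose Fourier coefficients $\hat\varphi(r)$ vanish for $|r|>K$. It has dimension $2K+1$. Let $h$ be a function on the solutions, and put $h_1=\E[h\mid d]$ and $F=\E[h\mid Y]$. By orthogonality,
\[ \operatorname{dist}(h,V_K)^2=\E\Var(h\mid d)+\E\Var(h_1\mid Y)+\operatorname{dist}(F,V_K)^2 . \]
The first term is at most $C\scE(h)$, by the Efron--Stein inequality and Lemma~\ref{lem:gibbs}(b). By Jensen's inequality, $D(h_1)\le D(h)\le C\scE(h)$. So Lemma~\ref{lem:cube} bounds both the second term and $D_G(F)$ by $C\scE(h)$. By Lemma~\ref{lem:cayley}, the third term is at most $CD_G(F)/\min\{\delta(K+1)^2,J\}$. Hence
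\begin{equation}\label{eq:dist}
\operatorname{dist}(h,V_K)^2\le\frac{C\,\scE(h)}{\min\{1,\delta(K+1)^2\}} .
\end{equation}
The min-max principle gives $\kappa_{2K+2}\ge c\min\{1,\delta(K+1)^2\}$, which implies the lower bound in (b).

By Lemma~\ref{lem:gibbs}(a), a legal flip changes $\theta$ only if it flips one of the three copies of some site $(\rho_j,\emptyset)$, and then the change is $\pm e_j$. Since $\theta$ is uniform, for every $\varphi:\Z_q\to\mathbb{R}$,
\begin{equation}\label{eq:upper}
\scE(\varphi(\theta))\le6\sum_j\E\big(\varphi(\theta+e_j)-\varphi(\theta)\big)^2
=6\sum_r\Lambda(0,r)|\hat\varphi(r)|^2\le C\delta\sum_rr^2|\hat\varphi(r)|^2 .
\end{equation}
Applied to $V_K$, this gives $\kappa_{2K+1}\le C\delta K^2$, which implies the upper bound in (b).

Finally, the Fourier coefficient of $\sq$ vanishes at even $r$, and has absolute value at most $1/|r|$ at odd $r$. Let $f_K$ be the truncation of $f$ to $|r|\le K$. Then $\|f-f_K\|^2\le2/K$, and \eqref{eq:upper} gives $\scE(f_K)\le C\delta K$.
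\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:basis}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c,C$ be the constants in Proposition~\ref{prop:spec}(b), and fix an integer $B\ge2$ with $cB^2\ge C+1$. Put
\[ \ell_0=2+\lceil C_1/\epsilon^2\rceil,\qquad\ell_j=B^j\ell_0,\qquad N=\ell_k,\qquad\delta=c_1/N^2, \]
where $C_1$ is a large absolute constant and $c_1$ is a small one. The algorithm draws a planted instance and outputs $\Phi$ and $f$. By Proposition~\ref{prop:spec}(b) and the choice of $c_1$, we have $\kappa_N\le c_0/4$ with high probability. Part (i) is Proposition~\ref{prop:spec}(a). \medskip

\noindent{\bf Part (ii).} For $1\le j\le k$, Proposition~\ref{prop:spec}(b) gives
\[ \kappa_{\ell_j}-\kappa_{\ell_{j-1}}\ge(cB^2-C)\delta\ell_{j-1}^2\ge\delta . \]
So there is $i_j\in[\ell_{j-1},\ell_j)$ with $\kappa_{i_j+1}-\kappa_{i_j}\ge\delta/N$. Then $\lambda_{i_j+1}\le\gamma\lambda_{i_j}$ for $\gamma=1-\delta/(2Nn)$. Also $\lambda_{i_k}\ge1-1/(2n)\ge e^{-1/n}\ge\gamma^{c_*}$ for $c_*=2N/\delta$. \medskip

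\noindent{\bf Part (iii).} The operator $I-P^t$ is positive semidefinite, and it is bounded above by both $I$ and $t(I-P)$. Hence
\[ \NS_t(f)\le\|f-f_K\|^2+\frac t{2n}\scE(f_K)\le\frac CK+\frac{C\delta Kt}n . \]
For $1\le t\le n$, take $K=\lceil\sqrt{n/(\delta t)}\,\rceil$. This gives $\NS_t(f)\le C\sqrt{\delta t/n}\le\sqrt{t/n}$. For $t>n$ the claim is trivial. Next take $K=\ell_0$. Since $\kappa_{\ell_0+1}\ge c\delta\ell_0^2$,
\[
\sum_{\ell>i_1}\langle f,\nu_\ell\rangle^2\le2\|f-f_K\|^2+\frac{2\scE(f_K)}{\kappa_{\ell_0+1}}\le\frac C{\ell_0}\le\frac{\epsilon^2}4 .
\]

\noindent{\bf Part (iv).} Suppose the claim fails. Then there are an efficient algorithm and a constant $a$ such that, for infinitely many $m$, with probability at least $m^{-a}$ the output satisfies $\sum_{\ell=2}^N\langle\psi,\nu_\ell\rangle^2\ge m^{-a}$. We construct a distinguisher for LWE.

Given $g_1,\ldots,g_J$, build $\Phi$ and run the algorithm to get $\psi$, clipping its values to $[-1,1]$ if necessary. Choose an integer $t=O(n\log m)$ such that $\rho=\exp(-c_0t/(4n))$ lies in $[m^{-a}/4,m^{-a}/2]$. Consider the stationary autocovariance
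\[ \Gamma=\langle\psi,P^t\psi\rangle-(\E\psi)^2=\sum_{\ell\ge2}\lambda_\ell^t\langle\psi,\nu_\ell\rangle^2 . \]
In the null case, with high probability,
\[ \Gamma\le\big(1-c_0/(2n)\big)^t\le\rho^2 . \]
In the planted case, with probability at least $m^{-a}$ minus a negligible amount,
\[ \Gamma\ge m^{-a}\big(1-c_0/(8n)\big)^t\ge m^{-a}\rho\ge2\rho^2 . \]
We can sample from $\pi$ and simulate $P$. So we can efficiently estimate $\Gamma$ to within $\rho^2/4$ with high probability. Comparing the estimate with $3\rho^2/2$ distinguishes the two cases with non-negligible advantage, a contradiction. \medskip

\noindent{\bf Part (v).} From $g_1,\ldots,g_J$ we generate \emph{simulated examples} as follows. Choose a uniform subset $S\subseteq\{1,\ldots,m^2\}$ and a uniform $\phi\in\Z_q$, and put
\[ y=\sum_{j\in S}g_j+(0,\phi). \]
Sample a uniform solution $x$ with $Y(x)=y$. To do so, choose the non-spine bits and $(z,\xi)$ at random, solve for the spine, and encode. Output $(x,\sq(\phi))$.

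We use the leftover hash lemma \cite{HILL} in the following form. Take $m^2$ independent uniform elements of a finite abelian group $H$. Then the law of a random subset sum has expected total variation distance at most $\frac12(|H|2^{-m^2})^{1/2}$ from uniform. This is negligible for $H=\Z_q^m$ and for $H=G$.

In the planted case, the first $m$ coordinates of $y$ are a random subset sum of the $a_j$, and the last coordinate is uniform and independent of them. So, with high probability over the instance, the law of $x$ is negligibly far from $\pi$. Define $L(x)$ to have the conditional law of the simulated label given $x$, and put $L(x)=f(x)$ if $x$ is never generated. Then true examples $(x,L(x))$ and simulated examples are negligibly far apart.

Moreover $\theta(x)=\phi+\sum_{j\in S}e_j$, and $\sum_{j\le m^2}|e_j|\le2m^3$ with high probability. So a simulated label differs from $f(x)$ with probability at most $4m^3/q\le4/m$. Hence $\Pr[L(x)\ne f(x)]$ is at most $4/m$ plus a negligible amount.

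In the null case, the subset sum is negligibly far from uniform on $G$, with high probability over the instance. So, up to negligible error, each simulated label is a fair coin that is independent of its example, of $\Phi$ and of all other examples.

Given a learner, the distinguisher runs it on $\Phi$ and simulated examples. It accepts if the learner predicts the label of one more simulated example. In the null case it accepts with probability $1/2$, and in the planted case with the success probability of the learner, both up to negligible errors. The LWE assumption now gives (v).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:basis}]
For an $\alpha$-useful basis, the column of inner products with $\nu_2$ in the matrix of the first block has norm at least $1/\alpha$. So some member $\psi$ has $|\langle\psi,\nu_2\rangle|\ge1/(\alpha\sqrt N)$. Outputting a random member of the basis would contradict Theorem~\ref{thm:main}(iv). This proves (a).

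For (b), Proposition~\ref{prop:spec} shows that, with high probability, the relaxation time is at most $2n/c_0$ in the null case and at least $cn/\delta$ in the planted case. Both fields satisfy LSI$(C/\delta)$. If $\delta$ is small in terms of $M$, an approximation within a factor $M$ distinguishes the two cases.
\end{proof}

\begin{remark}\label{rem:trapdoor}
Let $K=\lceil\delta^{-1/2}\rceil$, and let $\Pi$ be the orthogonal projection onto $V_K$. By \eqref{eq:dist}, every unit vector $h$ in the span of $\nu_1,\ldots,\nu_N$ has $\|h-\Pi h\|^2\le C\kappa_N\le1/4$, when $c_1$ is small. So every principal submatrix of $(\langle\Pi\nu_i,\nu_j\rangle)_{i,j\le N}$ has least eigenvalue at least $3/4$. Also $\|\Pi\nu_i\|_\infty\le\sqrt{2K+1}$. The functions $\Pi\nu_i/\sqrt{2K+1}$, for $i\le N$, therefore form an $O(1)$-useful basis. It is described by the secret $s$ and a constant number of coefficients.
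\end{remark}

\end{document}
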